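# The price of implicit noise attenuation in level bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the level bundle method of Malick, de Oliveira and Zaourar, which accepts an oracle with error η, uncontrolled cuts and an unbounded feasible set. We study its worst case on Lipschitz convex problems having a minimizer, with fixed parameters and unrestricted dimension. For fixed small η > 0, the method needs Θ(τ⁻⁸) oracle calls to stop with tolerance τ. It reaches accuracy η + ε in Θ(ε⁻⁴) calls if and only if its descent and attenuation parameters satisfy (1−κ_f)(1−κ_att) ≤ 1/2. Under this condition, both exponents are at most 3 for exact oracles, and we find the sharp dependence on η once η exceeds a constant times the squared tolerance. The lower bounds hold even if all cuts are kept. Finally, we give a level method that accepts the same information and passes the same stopping test in O(τ⁻² log³(1/τ)) calls.

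**Keywords** Nonsmooth optimization, level bundle methods, inexact oracle, noise attenuation, worst-case complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction: setting, question, and results

### 1.1 A level method for inexact oracles

We minimize a convex function $f:\mathbb R^n\to\mathbb R$ over a polyhedron $X$, with optimal value $f_*$. An affine minorant of $f$ is called a *cut*. At $x\in X$, an *η-oracle* returns a cut $f_x+g_x^\top(\cdot-x)$ with $f(x)-\eta\le f_x\le f(x)$. A *generator* may supply finitely many further cuts at each iteration, with no guarantee on their accuracy.

Malick, de Oliveira and Zaourar [MdOZ17, Algorithm 2] designed a level method for this setting that needs neither a compact $X$ nor vanishing errors. It builds on the descent level method of [BKL95]. Its parameters are $v_1>0$, $\bar\mu=\mu_{\rm large}>0$, and $\kappa_l,\kappa_f,\kappa\in(0,1)$, where $\kappa=\kappa_{\rm att}$. We restate it with its three tolerances equal to $\tau$. The model $\check f$ is the maximum of the current cuts.

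**Algorithm L.** Call the oracle at $x_1\in X$. Set $\hat x=x_1$, $v=v_1$, $f^{\rm low}=-\infty$ and $(\hat e,\hat g)=(0,g_{x_1})$.

1. Obtain the generator's cuts for this iteration.
2. Stop if $f_{\hat x}-f^{\rm low}\le\tau$, or if $\hat e\le\tau$ and $\|\hat g\|\le\tau$.
3. If $\{x\in X:\check f(x)\le f_{\hat x}-v\}$ is empty, set $f^{\rm low}=f_{\hat x}-v$ and $v\leftarrow\kappa_lv$, and go to 2. Otherwise let $y$ be the projection of $\hat x$ onto this set, and let $\mu$ be the sum of the multipliers of the cuts. Set $\hat g=(\hat x-y)/\mu$ and $\hat e=v-\mu\|\hat g\|^2$.
4. If $\mu>\bar\mu$ and $\hat e\ge-\kappa\mu\|\hat g\|^2$, halve $v$ and go to 2.
5. Call the oracle at $y$. If $f_y\le f_{\hat x}-\kappa_fv$ (descent step), set $\hat x=y$ and $v\leftarrow\min\{v,\kappa_l(f_y-f^{\rm low})\}$.
6. Keep the new cut, the aggregate (2) of this projection, and any subset of the earlier oracle cuts and aggregates (compression). Go to 1.

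We use two conventions. Step 2 tests the pair $(\hat e,\hat g)$ computed last. If $\mu=0$, then $y=\hat x$ and no new pair or aggregate is formed.

The second condition of Step 4 is the *implicit noise attenuation*. Where the proximal method of [Kiw06] reacts to noise by enlarging its stepsize, Algorithm L only refrains from reducing the depth $v$.

### 1.2 Convergent... but how fast?

Theorem 2 of [MdOZ17] states that Algorithm L converges up to $\eta$, and that it stops when $\tau>0$. We ask for the best quantitative form of these two statements.

We normalize the problem: $f$ is 1-Lipschitz, it has a minimizer $x_*$ on $X$ with $\|x_1-x_*\|\le1$, and $0\le\eta\le1/4$. In particular $\|g_x\|\le1$. We take worst cases over all dimensions, problems, oracles, generators and compression rules, and define:

- $N_{\rm acc}(\varepsilon,\eta)$, the number of oracle calls made with $\tau=0$ until $f(\hat x)\le f_*+\eta+\varepsilon$;
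- $N_{\rm stop}(\tau,\eta)$, the number of oracle calls until the algorithm stops.

The parameters of the algorithm stay fixed as $\varepsilon,\tau,\eta$ vary.

### 1.3 Earlier complexity results

On compact sets, level methods attain the order $\varepsilon^{-2}$ [LNN95, Kiw95, BN05], which is optimal [NY83]. Inexact versions on compact sets are studied in [dOS14, vAdO14], and accuracy certificates for inexact oracles on bounded sets in [GGD25]. Unconstrained problems with exact oracles are treated in [CLOZ14].

For proximal bundle methods with exact oracles, the classical estimate is $O(\varepsilon^{-3})$ [Kiw00]. Suitable stepsizes or tests give $O(\varepsilon^{-2})$ [LM21, DG23], and [DG23] leaves inexact oracles as an open direction. The analyses of noise attenuation in [Kiw06, dOSL14, MdOZ17] are asymptotic. We know of no earlier complexity bound for Algorithm L.

### 1.4 Contributions, outline, and notation

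Section 2 contains our main construction, which gives lower bounds for all parameter values. Section 3 shows that they are sharp when
$$(1-\kappa_f)(1-\kappa)\le\tfrac12. \tag{1}$$
This covers the values $\kappa_f=0.1$, $\kappa=0.99$ used in [MdOZ17]. Under (1), with $\varepsilon=\tau\to0$ and $C$ a large constant, we obtain in particular:

| oracle error $\eta$ | $0$ | $C\tau^2$ | $\tau^{4/3}$ | $\tau$ | fixed, positive |
|---|---|---|---|---|---|
| $N_{\rm acc}$ | $O(\tau^{-3})$ | $\Theta(\tau^{-3})$ | $\Theta(\tau^{-11/3})$ | $\Theta(\tau^{-4})$ | $\Theta(\tau^{-4})$ |
| $N_{\rm stop}$ | $O(\tau^{-3})$ | $\Theta(\tau^{-3})$ | $\Theta(\tau^{-4})$ | $\Theta(\tau^{-5})$ | $\Theta(\tau^{-8})$ |

Thus errors far below the tolerance already slow the method down. Section 4 shows that, when (1) fails, uncontrolled cuts push the accuracy exponent above 4. Section 5 shows that the oracle is not responsible for these exponents, since another level method stops in nearly $\tau^{-2}$ calls.

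We use the following notation.

- *Constants.* The letters $c,C$ denote positive constants depending only on the parameters of the algorithm. The symbol $\asymp$ means equality up to such constants.
- *Trials.* A projection in Step 3 is a *trial*, of length $r=\|y-\hat x\|$. It is *accepted* if Step 5 follows. When $\mu>0$, the optimality conditions show that the *aggregate*
$$x\mapsto f_{\hat x}-v+\hat g^\top(x-y) \tag{2}$$
minorizes $f$ on $X$. For $X=\mathbb R^n$, it is a convex combination of the current cuts.
- *Acceptance.* Since $\mu\|\hat g\|^2=r^2/\mu$, a trial is accepted if and only if
$$\mu\le\bar\mu\qquad\text{or}\qquad\mu v<(1-\kappa)r^2. \tag{3}$$

## 2 Slow executions with an inexact oracle

### 2.1 Lower bounds

**Theorem 1 (Lower bounds)** *For any parameter values, there are $c,C>0$ such that, for $0<\varepsilon,\tau\le c$,*
$$N_{\rm acc}(\varepsilon,\eta)\ge c\,\frac{\min\{\eta,\varepsilon\}}{\varepsilon^5}\qquad\text{if }C\varepsilon^2\le\eta\le\tfrac14,$$
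$$N_{\rm stop}(\tau,\eta)\ge c\left(\frac{\eta^{3/2}}{\tau^6}+\frac{\eta^3}{\tau^8}\right)\qquad\text{if }C\tau^2\le\eta\le\tfrac14.$$
*The instances have $X=\mathbb R^n$, a polyhedral $f$ and no generator. They work for every compression rule.*

The construction has three ingredients. A first cut with a small slope collapses the depth, which never grows again. Each null step then opens a new orthogonal direction, as in [NY83]. Finally, the oracle uses its error to tilt these cuts upward at the center. The trials then lengthen while $\mu$ stays constant, so Step 4 does not interrupt them.

### 2.2 A family of cuts

Let $0<\sigma\le1/2$ with $\bar\mu\sigma^2\le v_1$. Let $v$ be the number of the form $2^{-q}v_1$, $q\in\mathbb N\cup\{0\}$, lying in $(\bar\mu\sigma^2/2,\bar\mu\sigma^2]$. Choose $h$ such that
$$h=v\qquad\text{or}\qquad h\ge3v/(1-\kappa),$$
and put $\rho=v/h$ and $t=h/\sigma^2$. Choose an integer $m\ge1$ and a number $H\le t/2$ such that
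$$s:=\lfloor tH/(4v^2)\rfloor\ge1.$$

Take orthonormal vectors $e$, $z$, $\xi_0,\dots,\xi_{m+1}$ and $w_{j,i}$ ($1\le j\le m$, $1\le i\le s$). Set $W_{j,i}=w_{j,1}+\dots+w_{j,i}$, with $W_{j,0}=0$, and
$$u_j=\sqrt\rho\,e+\sqrt{(1-\rho)/2}\,(\xi_j+\xi_{j+1}),\qquad0\le j\le m.$$
The $u_j$ are unit vectors. The product $h\,u_l^\top u_j$ equals $(h+v)/2$ if $|l-j|=1$, and $v$ if $|l-j|\ge2$.

Starting from $c_1=x_1=0$, define for $1\le j\le m$ and $0\le i\le s$
$$p_j=c_j-\frac v\sigma u_{j-1},\qquad y_{j,i}=c_j-\frac h\sigma u_j-2vW_{j,i},\qquad c_{j+1}=y_{j,s}.$$
The cuts are
$$a_j(x)=-jv+\sigma u_j^\top(x-c_{j+1})\qquad(0\le j\le m),$$
$$b_{j,i}(x)=a_j(x)+v+\frac{2v}{t}\big(W_{j,i}^\top x+2vi\big)+\frac12w_{j,i+1}^\top x\qquad(1\le j\le m,\ 0\le i<s).$$
Their slopes satisfy
$$\nabla b_{j,i}=\frac{c_j-y_{j,i}}t+\frac{w_{j,i+1}}2,\qquad\|\nabla b_{j,i}\|^2\le\sigma^2+\frac Ht+\frac14\le1. \tag{4}$$
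Every cut has the same slope $\sigma\sqrt\rho$ in the direction $e$.

The oracle returns $a_{j-1}$ at $c_j$, $a_j$ at $p_j$, and $b_{j,i}$ at $y_{j,i}$ for $i<s$. We call these points the points of *cycle* $j$. Cycle $m+1$ consists of $c_{m+1}$ alone. When $h=v$, all the $a_j$ equal $\sigma e^\top x$ and $p_j=y_{j,0}$, and we omit $p_j$ throughout. The remaining points are distinct, as their coordinates along $e$ and the $w_{j,i}$ show.

The first lemma bounds the oracle error. The second identifies the iterates.

**Lemma 1 (Values of the cuts)**

*(i) At $p_j$ and at each $y_{j,i}$, $0\le i\le s$, every cut assigned to an earlier point is at most $-jv$.*

*(ii) At each point of cycle $j$, the returned value is at least $-(j-1)v$, and every cut is at most $-(j-1)v+E$, where $E:=3h/2+H$.*

*Proof* We have $a_l(c_{l+1})=-lv$ and $a_l(c_{j+1})=a_l(c_j)-h\,u_l^\top u_j$. Hence, for $0\le j\le m$,
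$$a_l(c_{j+1})+jv=\begin{cases}-(h-v)/2&\text{if }l<j,\\0&\text{if }l=j,\\h-v&\text{if }l=j+1,\\3(h-v)/2&\text{if }l\ge j+2.\end{cases} \tag{5}$$
Moreover $a_l(y_{j,i})=a_l(c_{j+1})$ and $a_l(p_j)=a_l(c_j)-v\,u_l^\top u_{j-1}$, with $0\le u_l^\top u_{j-1}\le1$.

At any of our points $x$, there is a $k$ such that the coordinates along $w_{l,1},\dots,w_{l,s}$ are $-2v$ for the first $k$ indices and $0$ for the others. Then
$$b_{l,i}(x)-a_l(x)=\begin{cases}0&\text{if }k>i,\\v+4v^2(i-k)/t\ \le v+H&\text{if }k\le i.\end{cases} \tag{6}$$

For (i), an earlier cut $b_{l,i}$ falls in the first case of (6), so it suffices to consider the $a_l$. At $y_{j,i}$, use (5) with $l\le j$. At $p_j$, we have $a_{j-1}(p_j)=-jv$. For $l<j-1$, we have $a_l(p_j)\le-(j-1)v-(h-v)/2\le-jv$, because $h\ge3v$.

For (ii), the returned value is $-(j-1)v$ at $c_j$ and at $y_{j,i}$, $i<s$. At $p_j$ it is at least $-(j-1)v+h-2v$. The upper bound follows from (5) and (6). □

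**Lemma 2 (Trajectory)** *With these answers and any compression rule, Algorithm L first reduces its depth to $v$. It then visits $p_j,y_{j,0},\dots,y_{j,s}$ with center $c_j$, for $j=1,\dots,m$. Throughout, $\|\hat g\|\ge\sigma$ and $f^{\rm low}=-\infty$. So if $\tau<\sigma$, it makes at least $ms$ oracle calls without stopping.*

*Proof* All slopes, including those of aggregates, have $e$-component $\sigma\sqrt\rho>0$. Hence no level set is empty. Also $\mu=e^\top(\hat x-y)/(\sigma\sqrt\rho)$, so $\mu$ does not depend on the choice of multipliers.

Initially the only cut is $a_0$. A trial with depth $v'$ has $\mu=v'/\sigma^2$, $\hat e=0$ and $\|\hat g\|=\sigma$. So the depth is halved until it equals $v$.

Suppose now that the center is $c_j$ and the level is $-jv$. By Lemma 1(i), each announced point is feasible for its trial, whichever cuts and aggregates were kept. We exhibit multipliers supported on the last cut and the last aggregate.

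- At $p_j$, the last cut $a_{j-1}$ is active and $c_j-p_j=(v/\sigma^2)\nabla a_{j-1}$. Thus $\mu=v/\sigma^2\le\bar\mu$ and $\|\hat g\|=\sigma$.
- At $y_{j,0}$, the last cut $a_j$ is active and $c_j-y_{j,0}=t\nabla a_j$. Thus $\mu=t$.
- At $y_{j,i+1}$, the last cut $b_{j,i}$ is active by (5) and (6). By induction, the last aggregate has slope $(c_j-y_{j,i})/t$. This slope is orthogonal to $w_{j,i+1}$, so the aggregate is active too. By (4),
$$c_j-y_{j,i+1}=(t-4v)\frac{c_j-y_{j,i}}t+4v\,\nabla b_{j,i}.$$
Both coefficients are nonnegative since $t\ge v/\sigma^2\ge4v$. Thus $\mu=t$ again.

The trials giving the $y_{j,i}$ have $r\ge h/\sigma$, so $\|\hat g\|=r/t\ge\sigma$. They satisfy (3): either $h=v$ and $t\le\bar\mu$, or $(1-\kappa)r^2\ge(1-\kappa)th>tv$.

By Lemma 1(ii), all steps before $y_{j,s}$ are null. At $y_{j,s}=c_{j+1}$ the returned value is $-jv$, which gives a descent step. The depth is unchanged because $f^{\rm low}=-\infty$. □

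### 2.3 Proof of Theorem 1

It remains to embed the cuts in a normalized problem. Away from the constructed points, the oracle answers exactly.

*Accuracy.* Take $\sigma=8\varepsilon$, $h=v$, $H=\min\{\eta,\varepsilon\}/2$ and $m=\lfloor\varepsilon/v\rfloor$. Then $v\asymp\varepsilon^2$ and $t\asymp1$. For $\varepsilon$ small and $\eta\ge192\bar\mu\varepsilon^2$, the requirements of Section 2.2 hold and $3v\le\min\{\eta,\varepsilon\}$. Hence $E\le\min\{\eta,\varepsilon\}$. Define
$$f(x)=\max\Big\{-3\varepsilon,\ \ \eta-\varepsilon+z^\top x,\ \ \max_ja_j(x),\ \ \max_{j,i}b_{j,i}(x)\Big\}.$$
At $x_*=-(e+z)/2$, the cuts are at most $E-\sigma/2\le-3\varepsilon$. The second term is also at most $-3\varepsilon$ when $\varepsilon\le1/8$. So $x_*$ is a minimizer and $f_*=-3\varepsilon$.

The returned values are at least $-mv\ge-\varepsilon$, and the constructed points are orthogonal to $z$. Together with Lemma 1(ii), this shows that the answers are those of an η-oracle. At all these points, $f\ge\eta-\varepsilon>f_*+\eta+\varepsilon$. Lemma 2 gives
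$$N_{\rm acc}\ge ms\asymp\varepsilon^{-1}\cdot\min\{\eta,\varepsilon\}\,\varepsilon^{-4}.$$

*Stopping.* Take $\sigma=2\tau$, $h=H=\eta/5$ and $m=\lfloor(\eta/2+\sigma\sqrt\rho)/v\rfloor$. The requirements hold for $\tau$ small and $\eta\ge60\bar\mu\tau^2/(1-\kappa)$, and $E=\eta/2$. Define
$$f(x)=\max\Big\{\eta/2-\sigma\sqrt\rho,\ \ \max_ja_j(x),\ \ \max_{j,i}b_{j,i}(x)\Big\}.$$
At $x_*=-e$ all cuts are at most $E-\sigma\sqrt\rho$, so $x_*$ is a minimizer. The constant term is at most $-mv+\eta$. Together with Lemma 1(ii), this shows that the answers are those of an η-oracle.

Since $v\asymp\tau^2$, we have $m\asymp\eta\tau^{-2}+\eta^{-1/2}$ and $s\asymp\eta^2\tau^{-6}$. Lemma 2 gives $N_{\rm stop}\ge ms$, which is the stated bound. □

## 3 Matching upper bounds

### 3.1 Complexity result

**Theorem 2 (Upper bounds)** *Let $\varepsilon,\tau\in(0,1]$ and $\eta\in[0,1/4]$. If (1) holds, then*
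$$N_{\rm acc}(\varepsilon,\eta)\le C\left(\frac1{\varepsilon^3}+\frac{\min\{\eta,\varepsilon\}}{\varepsilon^5}\right),\qquad N_{\rm stop}(\tau,\eta)\le C\left(\frac1{\tau^3}+\frac{\eta^{3/2}}{\tau^6}+\frac{\eta^3}{\tau^8}\right).$$
*The bound $N_{\rm stop}(\tau,\eta)\le C\tau^{-8}$ holds without (1).*

In the ranges of $\eta$ covered by Theorem 1, the cubic terms are dominated by the others, so the bounds match. We claim no matching lower bound for smaller $\eta$.

### 3.2 Complexity proof

Write $\gamma=f_{\hat x}-f_*$ for the *gap* and $d=\|\hat x-x_*\|$. Both $\gamma$ and $v$ are nonincreasing, and $-\eta\le\gamma\le1$. Evaluating the aggregate (2) at $\hat x$ and at $x_*$ gives
$$r^2\le\mu(v+\eta),\qquad\gamma\le\hat e+\|\hat g\|d. \tag{7}$$
The evaluation at $x_*$ also reads $(\hat x-y)^\top(x_*-y)\le\mu(v-\gamma)$, that is,
$$\|y-x_*\|^2\le d^2-r^2+2\mu(v-\gamma). \tag{8}$$
Inequality (8) and the first inequality of (7) are trivial when $\mu=0$.

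**Lemma 3 (Stability)** *Assume (1). As long as $\gamma>0$, we have $d\le C$ and $\gamma\le C\sqrt v$, and accepted trials have $r\le C$.*

*Proof* Consider a descent step after which the gap is still positive, so that $\gamma>\kappa_fv$. If $\mu>\bar\mu$, then (3) and (1) give
$$2\mu(v-\gamma)\le2(1-\kappa_f)(1-\kappa)r^2\le r^2.$$
By (8), $d$ does not increase. If $\mu\le\bar\mu$, then $d^2$ increases by at most $2\bar\mu v$. The depths of these descent steps sum to at most $1/\kappa_f$. Hence $d^2\le1+2\bar\mu/\kappa_f$.

An accepted trial with $\mu\le\bar\mu$ has $r^2\le d^2+2\bar\mu v_1$ by (8). One with $\mu>\bar\mu$ has $\hat e<-\kappa r\|\hat g\|$, so $r\le d/\kappa$ by (7).

The inequality $\gamma\le C\sqrt v$ holds initially, and we need only check it after each decrease of $v$. When Step 4 halves $v$, the failure of (3) gives
$$\hat e\le v,\qquad\|\hat g\|^2\le\frac v{(1-\kappa)\bar\mu}, \tag{9}$$
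and we apply (7) with $v\le v_1$. Any other decrease sets $v=\kappa_l(f_{\hat x}-f^{\rm low})\ge\kappa_l\gamma$. □

We count the calls of Step 5 in an arbitrary finite initial part of the execution. Split them into *runs* of consecutive calls, starting a new run after each descent step and each change of depth. A run has a fixed center, gap and depth. For $V=2^{-q}v_1$, a *$V$-run* is a run with depth in $(V/2,V]$.

Part (i) of the next lemma is the classical estimate for level methods; see [Kiw95] and [MdOZ17, Lemma 4].

**Lemma 4 (Counting runs)**

*(i) A $V$-run whose last call has trial length $r$ contains at most $1+Cr^2/V^2$ calls.*

*(ii) At most $C(1+\Lambda/V)$ of the $V$-runs have their gap in a given interval of length $\Lambda$.*

*(iii) Assume (1) and let $\Gamma\ge2V$. The $V$-runs with gap at least $\Gamma$ contain at most*
$$C\Big(V^{-1/2}+V^{-2}\min\Big\{1,\frac{V+\eta}\Gamma\Big\}\Big)$$
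*calls in total.*

*Proof* (i) Let $y,y'$ be consecutive points of a run. The step at $y$ is null and its cut is kept, so $\|y'-y\|\ge(1-\kappa_f)v$. The aggregate is kept, so $(\hat x-y)^\top(y'-y)\le0$; this also holds if $y=\hat x$. Hence
$$\|y'-\hat x\|^2\ge\|y-\hat x\|^2+(1-\kappa_f)^2v^2.$$

(ii) A run that does not end with a descent step is either the last one, or is followed by a multiplication of $v$ by $1/2$ or $\kappa_l$. So there are at most $C$ such $V$-runs. Each other $V$-run lowers the gap by at least $\kappa_fV/2$.

(iii) By Lemma 3 and (ii), there are at most $CV^{-1/2}$ such runs. For the last call of each, $2(\gamma-v)\ge\Gamma$. Thus (7) and (8) give
$$r^2\Big(1+\frac\Gamma{V+\eta}\Big)\le r^2+\mu\Gamma\le d^2-\|y-x_*\|^2.$$
The descent steps ending these runs are consecutive descent steps, since $v$ and $\gamma$ are monotone. Their right-hand sides therefore telescope, with sum at most $C$ by Lemma 3. Each of the at most $C$ other runs contributes at most $C$. We conclude with (i). □

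*Proof of Theorem 2* *Accuracy.* It suffices to reach $\gamma\le\varepsilon$. While $\gamma>\varepsilon$, Lemma 3 gives $v\ge c\varepsilon^2$, so the inner loops are finite. The test with $\tau=0$ cannot succeed, since it implies $\gamma\le0$.

For $V>\varepsilon/2$, Lemma 3 and Lemma 4(i)–(ii) bound the number of calls in $V$-runs by $CV^{-5/2}$. For $V\le\varepsilon/2$, Lemma 4(iii) with $\Gamma=\varepsilon$ bounds it by
$$C\Big(V^{-1/2}+\frac1{\varepsilon V}+\frac{\min\{\eta,\varepsilon\}}{\varepsilon V^2}\Big).$$
Summing these geometric series over $V\ge c\varepsilon^2$ gives the first bound.

*Stopping.* By (9), a halving at a depth at most $\min\{\tau,(1-\kappa)\bar\mu\tau^2\}$ stops the algorithm. Any other decrease either stops it or leaves $v>\kappa_l\tau$. So every trial has $v\ge c\tau^2$, and the inner loops are finite.

Discard the last call. Then no remaining accepted trial passes the test. Put $W=V+\eta$. In a $V$-run, a trial with $\mu>\bar\mu$ has $\hat e<0$, hence $\|\hat g\|>\tau$, hence $r\le W/\tau$ by (7). A trial with $\mu\le\bar\mu$ has $r^2\le\bar\mu W\le CW^2/\tau^2$. By Lemma 4(i),
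$$\text{each $V$-run has at most }CW^2/(\tau^2V^2)\text{ calls.} \tag{10}$$
By Lemma 4(ii) there are at most $C/V$ of these runs. Summing over $V\ge c\tau^2$ gives $C\tau^{-8}$, without using (1).

Now assume (1) and set $\Gamma=2V+\tau\sqrt{V/W}$. Apply Lemma 4(iii) to the runs with gap at least $\Gamma$. Apply Lemma 4(ii) and (10) to those with gap in $[-\eta,\Gamma)$. The $V$-runs then contain at most
$$C\Big(V^{-1/2}+\frac{W^{3/2}}{\tau V^{5/2}}+\frac{W^3}{\tau^2V^3}\Big)\le C\Big(V^{-1/2}+\frac1{\tau V}+\frac1{\tau^2}+\frac{\eta^{3/2}}{\tau V^{5/2}}+\frac{\eta^3}{\tau^2V^3}\Big)$$
calls. Summing over the $O(\log(2/\tau))$ values of $V$ in $[c\tau^2,v_1]$ ends the proof. □

## 4 Instability under uncontrolled cuts

When (1) fails, a descent step accepted because of noise can move the center away from the minimizer. A generator can repeat this at every scale.

**Theorem 3 (Necessity of the parameter condition)** *Suppose that $(1-\kappa_f)(1-\kappa)>1/2$. There is $\beta>0$, depending only on $\kappa_f$ and $\kappa$, such that for each fixed $\eta\in(0,1/4]$,*
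$$N_{\rm acc}(\varepsilon,\eta)=\Omega(\varepsilon^{-4-\beta})\qquad(\varepsilon\to0).$$
*One can take $\beta\to\infty$ as $(\kappa_f,\kappa)\to(0,0)$. The instances use a generator and work for every compression rule.*

*Proof* In this proof, constants may also depend on $\eta$. Choose $\theta>\kappa_f$ with $(1-\theta)(1-\kappa)>1/2$, and an integer $q\ge1$ with $\theta(1-2^{-q})\ge\kappa_f$. Then choose $G>1$ such that $\chi:=1/(4G^2-3)$ satisfies
$$(1-\theta)(1-\kappa)(1+\chi)>1. \tag{11}$$
As $(\kappa_f,\kappa)\to(0,0)$, we can take $\theta=2\kappa_f$, $q=1$ and $G\to\infty$. We prove the bound with $\beta=6(\log_2G)/q$.

*Points and cuts.* Let $\delta_1\le\min\{\eta,1/16\}$ be obtained from $v_1$ by halvings, and let $\delta_j=2^{-q(j-1)}\delta_1$. Let $J$ be the largest index with $\theta\delta_J\ge3\varepsilon$. Take $\|x_1\|=1/2$. Obtain $x_{j+1}$ by adding to $\frac34x_j$ a vector orthogonal to $x_1,\dots,x_j$, chosen so that $\|x_{j+1}\|=G\|x_j\|$. Then $D:=\|x_J\|\asymp\varepsilon^{-\beta/6}$.

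For $j<J$, let $\ell_j$ be the linear function with slope a positive multiple of $x_j-x_{j+1}$ and with $\ell_j(x_{j+1})=-(1-\theta)\delta_j$. Computing inner products gives
$$0<\ell_j(x_i)\le\ell_j(x_j)=\chi(1-\theta)\delta_j\quad(i\le j),\qquad\ell_j(x_{i+1})=-\big(\tfrac34\big)^{i-j}(1-\theta)\delta_j\quad(i\ge j). \tag{12}$$
Since $\|x_j-x_{j+1}\|\ge1/8$, the slope of $\ell_j$ has norm at most $16\delta_j\le1$. By (11), $\ell_j(x_j)>\theta\delta_j$. At $x_j$, the oracle returns $\ell_j$ shifted down to the value $\theta\delta_j$.

From $x_J$ on, the oracle follows Section 2.2, translated so that $c_1=x_J$ and with $3\varepsilon$ added to all cuts. We use
$$e=x_J/D,\qquad\sigma=4\varepsilon/D,\qquad h=v,\qquad H=\varepsilon/2,\qquad m=\lfloor\varepsilon/v\rfloor,$$
with $z$ and the $w_{j,i}$ orthogonal to all the $x_j$. For small $\varepsilon$, the requirements of Section 2.2 hold and $E\le\varepsilon$.

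At iteration $j\le J$, the generator supplies $\varphi_j(x)=\lambda_j+\zeta z^\top x$, where $\zeta\in(0,1]$ is small, $\lambda_j=(\theta-3/2)\delta_j$ for $j<J$, and $\lambda_J=0$. For $j<J$ it also supplies $\ell_j$. After iteration $J$ it supplies nothing.

*The function.* Let $f$ be the maximum of $0$, of $\eta+2\varepsilon+z^\top x$, and of all these cuts. At $x_*=-z/2$ all pieces are nonpositive. For the translated cuts, this follows from $3\varepsilon+E-\sigma D\le0$. So $f_*=0$ and $\|x_1-x_*\|\le1$.

The points of the translated construction have the form $\alpha x_J+w$, with $\alpha\in[3/4,1]$ and $w$ in the span of the $w_{j,i}$. By (12), the $\ell_j$ are negative there. The translated cuts are at most $4\varepsilon$ at these points. They are also at most $4\varepsilon$ at each $x_i$, since $e^\top x_i\le D$.

Thus, for $4\varepsilon\le\eta$, we have $f=\eta+2\varepsilon$ at all constructed points, while the returned values lie in $[2\varepsilon,\eta]$. So the oracle is an η-oracle, and none of these points has accuracy $\eta+\varepsilon$.

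*The trajectory.* We first show that, at iteration $j\le J$, Step 4 rejects every trial whose level is $\lambda_j-\omega$ with $\omega>0$. The slopes of the cuts other than $\varphi_j$ are positive multiples of the linearly independent vectors $x_1-x_2,\dots,x_{J-1}-x_J,x_J$, all orthogonal to $z$. So the level set is nonempty and the projection separates:
$$\mu\ge\omega/\zeta^2,\qquad r^2=\omega^2/\zeta^2+r_0^2,$$
with $r_0$ independent of $\zeta$. The depth exceeds $\omega$, so (3) fails for small $\zeta$. There are finitely many such trials and bundles, so one $\zeta$ serves for all of them.

At iteration $j<J$, the depth is therefore halved down to $\delta_j$, and the level becomes $-(1-\theta)\delta_j$. By (12), $\ell_j$ is active at $x_{j+1}$ and all other cuts are strictly below the level there. So $x_{j+1}$ is the projection, with aggregate $\ell_j$. We have $r^2/\mu=(1+\chi)(1-\theta)\delta_j$, so the trial is accepted by (11). It is a descent step by the choice of $q$.

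At iteration $J$, the depth is halved until it is some $v'\le3\varepsilon$. From then on the level is nonnegative and the projection is $(1-v'/(4\varepsilon))x_J$. The old cuts are negative at this point and at all later points, and $\varphi_J$ has multiplier zero. So the proof of Lemma 2 applies.

Since $v\asymp\varepsilon^2/D^2$ and $t\asymp1$, the number of calls is at least
$$ms\asymp\varepsilon^2/v^3\asymp D^6\varepsilon^{-4}\asymp\varepsilon^{-4-\beta}.\qquad\square$$

## 5 A level method that stops in nearly $\tau^{-2}$ calls

### 5.1 Stages with a fixed center

A *certificate* is a pair $(x,\ell)$, where the oracle has been called at $x$ and $\ell$ is an affine minorant of $f$ on $X$. Its *error* is $f_x-\ell(x)$ and its *slope* is $\|\nabla\ell\|$. The second test of Step 2 asks for a certificate with error and slope at most $\tau$.

The method below combines known devices. Stages with a fixed center appear in [Kiw95, BN05], and a distance test for reducing the depth in [GK99]. Sharing the slope budget among logarithmically many stages is in the spirit of recursive regularization [AZ18, DD18]. Noise is handled by the interpolation in case (c), which uses no information on $\eta$.

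**Stage$(\hat x,v,R)$.** Set $b=\hat x$ and repeat the following steps. The model contains the last oracle cut, the last aggregate of the stage, and any other cuts.

1. If $\{x\in X:\check f(x)\le f_b-v\}$ is empty, return $b$ and the constant $\ell=f_b-v$.
2. Project $\hat x$ onto this set to get $y$. If $\|y-\hat x\|\ge R$, return $b$ and the aggregate $\ell=f_b-v+\hat g^\top(\cdot-y)$.
3. Call the oracle at $y$. If $f_y<f_b$, set $b=y$.

**Algorithm S.** Call the oracle at $x_1$. For $Q=0,1,\dots$, run Stage$(x_1,2^Q\tau,2^{Q+2})$, until the output has slope at most $\tau/2$. Call this output $(\hat x,\hat\ell)$.

Then, for $q=Q-1,\dots,0$, set $v=2^q\tau$ and $R=2Qv/\tau$. Compute $(b,\ell)=\text{Stage}(\hat x,v,R)$ and $\omega=\ell(\hat x)-\hat\ell(\hat x)$. Replace $(\hat x,\hat\ell)$ by

- (a) $(b,\hat\ell)$, if $f_b-\hat\ell(b)\le v$;
- (b) $(b,\ell)$, if (a) does not apply and $\omega\le v$;
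- (c) $\big(\hat x,\ \hat\ell+\frac v\omega(\ell-\hat\ell)\big)$, otherwise.

### 5.2 Complexity result

**Theorem 4 (Fast termination)** *Let $f$ be convex and 1-Lipschitz with $f_*>-\infty$, and let $\eta\ge0$ and $0<\tau\le1$. With any η-oracle and any generator, Algorithm S returns a certificate with error and slope at most $\tau$, and with $f_{\hat x}\le f_{x_1}$, after*
$$O\Big(\tau^{-2}\log^3\Big(2+\frac{f(x_1)-f_*+\eta}\tau\Big)\Big)$$
*oracle calls.*

*Proof* Within a stage the levels do not increase, and each new oracle value exceeds the next level by at least $v$. As in Lemma 4(i), $\|y-\hat x\|^2$ grows by at least $v^2$ per call. So a stage makes at most $1+R^2/v^2$ calls.

Its output satisfies
$$\|b-\hat x\|\le R,\qquad R\|\nabla\ell\|\le\ell(\hat x)-f_b+v,\qquad f_b-\ell(b)\le v. \tag{13}$$
The first inequality holds by construction. The second is trivial for a constant $\ell$, and otherwise follows from $\ell(\hat x)=f_b-v+\|\hat g\|\|y-\hat x\|$. The third follows from the first two.

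In the first loop $R=4v/\tau$, and (13) bounds the slope by $\tau(f(x_1)-f_*+\eta+v)/(4v)$. So this loop ends at the latest when $2^Q\tau\ge f(x_1)-f_*+\eta$. Its output has error at most $2^Q\tau$.

In the second loop, suppose that $(\hat x,\hat\ell)$ has error at most $2v$ and slope $\sigma$. We claim that the next certificate has error at most $v$ and slope at most $\sigma+v/R$. This is clear in case (a). Otherwise $f_b-v>\hat\ell(b)\ge\hat\ell(\hat x)-\sigma R$, and (13) gives
$$\|\nabla\ell\|\le\sigma+\omega/R.$$
Together with (13), this settles case (b). In case (c), the convex combination raises the value at $\hat x$ by exactly $v$. Its slope is at most $\sigma+(v/\omega)(\omega/R)=\sigma+v/R$. The claim is proved.

Since $v/R=\tau/(2Q)$, the final error and slope are at most $\tau$. The oracle value at the center never increases. The number of calls is at most
$$1+(Q+1)(1+16\tau^{-2})+Q(1+4Q^2\tau^{-2}).\qquad\square$$

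*Remark 1 (Accuracy of the output)* Under the normalization of Section 1.2, the usual estimate for the projected subgradient method uses only the validity of the cuts. It shows that $\lceil\tau^{-2}\rceil$ steps of size $\tau$ find a point with $f_x\le f_*+\tau$. Started from this point and its oracle answer, Algorithm S returns a center that also satisfies $f(\hat x)\le f_*+\eta+\tau$.

*Remark 2 (The exponent 2 is optimal)* Consider a deterministic method making $N$ calls, without a generator. As in [NY83], choose orthonormal vectors $w_i$, with $w_i$ orthogonal to the first $i$ query points. Let $f(x)=\max\{-N^{-1/2},\max_{i\le N}w_i^\top x\}$. An exact oracle can answer query $i$ with a slope among $w_1,\dots,w_i$. Every convex combination of these slopes has norm at least $N^{-1/2}$. So a certificate built from the oracle cuts requires $N\ge\tau^{-2}$.

## 6 Conclusions

For fixed parameters and a fixed error $\eta\in(0,1/4]$, the finite termination proved in [MdOZ17] can be sharpened to $O(\tau^{-8})$ calls, and no further. Convergence up to $\eta$ can be sharpened to $O(\varepsilon^{-4})$ calls exactly when (1) holds, and again no further. Keeping all cuts improves neither exponent. A level method with fixed-center stages passes the same test in nearly $\tau^{-2}$ calls.

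Our instances depend on the tolerance and have dimension comparable to the number of calls. They therefore do not conflict with the good behavior reported in [MdOZ17] on energy problems. We have not treated fixed dimension or parameters tuned to the tolerance. The exact accuracy exponent when (1) fails also remains open.

## References

[AZ18] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Advances in Neural Information Processing Systems **31** (2018).

[BKL95] U. Brännlund, K. C. Kiwiel, and P. O. Lindberg, *A descent proximal level bundle method for convex nondifferentiable optimization*, Oper. Res. Lett. **17** (1995), 121–126.

[BN05] A. Ben-Tal and A. Nemirovski, *Non-Euclidean restricted memory level method for large-scale convex optimization*, Math. Program. **102** (2005), 407–456.

[CLOZ14] Y. Chen, G. Lan, Y. Ouyang, and W. Zhang, *Fast bundle-level type methods for unconstrained and ball-constrained convex optimization*, arXiv:1412.2128 (2014).

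[DD18] D. Davis and D. Drusvyatskiy, *Complexity of finding near-stationary points of convex functions stochastically*, preprint (2018).

[DG23] M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim. **33** (2023), 424–454.

[dOS14] W. de Oliveira and C. Sagastizábal, *Level bundle methods for oracles with on-demand accuracy*, Optim. Methods Softw. **29** (2014), 1180–1209.

[dOSL14] W. de Oliveira, C. Sagastizábal, and C. Lemaréchal, *Convex proximal bundle methods in depth: a unified analysis for inexact oracles*, Math. Program. **148** (2014), 241–277.

[GGD25] E. Gladin, A. Gasnikov, and P. Dvurechensky, *Accuracy certificates for convex minimization with inexact oracle*, J. Optim. Theory Appl. **204** (2025), article 1.

[GK99] J.-L. Goffin and K. C. Kiwiel, *Convergence of a simple subgradient level method*, Math. Program. **85** (1999), 207–211.

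[Kiw95] K. C. Kiwiel, *Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities*, Math. Program. **69** (1995), 89–109.

[Kiw00] K. C. Kiwiel, *Efficiency of proximal bundle methods*, J. Optim. Theory Appl. **104** (2000), 589–603.

[Kiw06] K. C. Kiwiel, *A proximal bundle method with approximate subgradient linearizations*, SIAM J. Optim. **16** (2006), 1007–1023.

[LM21] J. Liang and R. D. C. Monteiro, *A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes*, SIAM J. Optim. **31** (2021), 2955–2986.

[LNN95] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, *New variants of bundle methods*, Math. Program. **69** (1995), 111–147.

[MdOZ17] J. Malick, W. de Oliveira, and S. Zaourar, *Uncontrolled inexact information within bundle methods*, EURO J. Comput. Optim. **5** (2017), 5–29.

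[NY83] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[vAdO14] W. van Ackooij and W. de Oliveira, *Level bundle methods for constrained convex optimization with various oracles*, Comput. Optim. Appl. **57** (2014), 555–597.
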